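# The high-dimensional Wilks phenomenon: optimal moments and unbounded contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract** In a regular parametric model, Wilks's theorem shows that the maximized log-likelihood ratio has the size of the dimension and fluctuates on the scale of its square root. Boucheron and Massart gave a non-asymptotic counterpart for bounded contrasts, in the form of a Bernstein-type inequality for the empirical excess risk. This paper strengthens their theorem in three ways. Under their assumptions, it determines the exact worst-case order of every centered moment and shows that the left tail is sub-Gaussian. For convex models with an exp-concave contrast, it removes boundedness without substituting any envelope, moment or noise condition: only the complexity of the clipped losses matters. This covers maximum likelihood over convex sets of densities, possibly misspecified, whose likelihood ratios may vanish or be unbounded. Finally, for well-specified convex models with bounded log-likelihood ratios, it removes the complexity assumption and bounds the variance factor by a multiple of the expectation, with a constant that is sharp for small log-likelihood ratios.

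**Keywords** Wilks phenomenon · Empirical excess risk · Concentration inequalities · Convex models · Likelihood ratio

**Mathematics Subject Classification** 60E15 · 62G07 · 62H30

## 1 Introduction

Let $U_1,\dots,U_n$ be drawn independently from a density $\bar p$ in a regular model $\mathcal P$ of dimension $D$. Wilks [26] proved in 1938 that twice the statistic
$$Z=\sup_{p\in\mathcal P}\sum_{i=1}^n\log\frac{p}{\bar p}(U_i)$$
converges in law to $\chi^2_D$. In the limit, therefore,
$$\|Z-\mathbb EZ\|_q\le\kappa\big(\sqrt{Dq}+q\big),\qquad q\ge2,\tag{1}$$
for a universal constant $\kappa$. The limit theorem has non-parametric extensions [10], but they have to be established model by model. Inequality (1) makes sense for a fixed sample size, for models without a smooth parametrization, and for other contrasts. Such inequalities are what is needed to calibrate penalties from the data in model selection [3,4].

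Consider a contrast $\ell_f$, a model $\mathcal F$, and a minimizer $\bar f$ of the risk $R(f)=P\ell_f$ over $\mathcal F$. Let $f^*$ minimize the risk over all predictors, and let $\beta^2=R(\bar f)-R(f^*)$ be the bias. The analogue of Wilks's statistic is the unnormalized *empirical excess risk*
$$Z=\sup_{f\in\mathcal F}\sum_{i=1}^n(\ell_{\bar f}-\ell_f)(U_i).$$
Boucheron and Massart [7] considered bounded contrasts whose complexity and noise are described by two moduli $\psi$ and $\omega$, recalled in Sect. 2. Their main result [7, Theorem 5] reads
$$\|Z-\mathbb EZ\|_q\le\kappa\left(\sqrt{nq}\,\big(\omega(\beta)+\omega(r_*)\big)+q\sqrt n\;\omega\Big(\frac{\omega(r_*)}{\sqrt n\,r_*}\Big)\right),\tag{2}$$
where $\sqrt n\,r_*^2=\psi(\omega(r_*))$. This leaves three questions. Is (2) optimal? Can one drop boundedness, which excludes most likelihood problems? Can the variance be compared with $\mathbb EZ$ itself, as for a chi-square variable, rather than with an upper bound on $\mathbb EZ$?

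Later work has mostly relied on additional structure. Saumard [20] obtained sharp estimates for least squares on linear models, and Spokoiny [21] proved finite-sample Wilks expansions in smooth parametric models. For the multinomial model, (1) was conjectured by Mardia et al. [15]. It was proved up to logarithmic factors by Bhatt and Pensia [5], and in full by Agrawal [2], who used negative association of the cell counts. Kanade et al. [12] bounded the variance factor by the mean for suprema of bounded multiplier processes. Their processes carry both an empirical and a population quadratic offset, and the latter is absent from $Z$.

For general unbounded likelihoods, the results we know of bound the size of $Z$ rather than its fluctuations. This is the case for the classical entropy bounds [22,27], and for recent work on logistic regression [9] and Gaussian mixtures [11]. Unbounded versions of Talagrand's inequality [1] require an envelope and involve the largest variance in the class. Both are infinite already in the multinomial model.

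Section 3 answers the first question. It starts from a bound on the Laplace transform of $Z$ that holds for every bounded class (Theorem 1). Under the assumptions of [7], this gives
$$\|Z-\mathbb EZ\|_q\le\kappa\sqrt{nq}\;\omega(r_*\vee\beta\vee s_q),\qquad\text{where }\ \sqrt n\,s_q^2=\sqrt q\,\omega(s_q),$$
and $s_q$ can be omitted for the left tail (Theorem 2). This bound implies (2) and can be smaller by a power of the dimension. It is attained for every choice of the moduli (Proposition 2).

Section 4 contains the main result, Theorem 3. For a convex model and an exp-concave contrast, (1) holds with $D=nr_*^2$, where $r_*$ is computed from the losses *clipped to* $[-2,2]$. Convexity controls the rest in two ways. Removing one observation lets the fit of the others improve by at most one unit, which handles large negative values. Averaging the maximizers of independent samples turns a few very large values into many moderately large ones, which the clipped class detects. Without convexity the conclusion is false.

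Section 5 applies this to likelihood ratios. It extends Agrawal's theorem, up to constants, to convex models with a finite entropy integral. It also answers the third question for well-specified convex models with log-likelihood ratios bounded by $b$: in that case $\operatorname{Var}Z\le2e^{6b}\,\mathbb EZ$, a corresponding Bernstein inequality holds, and the constant 2 cannot be lowered (Theorem 4).

## 2 Notation and background

The variables $U_1,U_2,\dots$ are independent with law $P$ on a space $\mathcal U$, and $P_k$ is the empirical distribution of the first $k$ of them. The letter $\kappa$ denotes a positive universal constant that may change from line to line, while $\kappa_1,\kappa_2$ are fixed universal constants. We write $x_\pm=\max(\pm x,0)$.

The loss class is $\mathcal H=\{\ell_{\bar f}-\ell_f:f\in\mathcal F\}$. It contains $0$, the excess risk $L(h)=-Ph$ is non-negative on it, and
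$$Z=n\sup_{h\in\mathcal H}P_nh\ge0.$$
We assume that each supremum below can be computed over a countable subclass. As in [7], we argue as if the empirical risk had a measurable minimizer, whose loss is denoted by $\widehat h$. Otherwise one uses $\varepsilon$-minimizers and lets $\varepsilon\to0$ (see Remark 5).

Let $\mathcal C_1$ be the set of continuous non-decreasing functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(x)/x$ non-increasing and $\varphi(1)\ge1$. It is stable under composition. Its members satisfy $\varphi(x)\ge x\wedge1$, and $\varphi(cx)\le c\varphi(x)$ for $c\ge1$. The hypotheses of [7] involve a pseudo-distance $d$ between predictors.

**Assumption 1** (*Complexity*) For some $\psi\in\mathcal C_1$, and all $k\ge1$ and $r>0$ with $\psi(r)\le\sqrt k\,r^2$,
$$\sqrt k\;\mathbb E\sup_{f\in\mathcal F:\,d(f,\bar f)\le r}\big|(P_k-P)(\ell_{\bar f}-\ell_f)\big|\le\psi(r).$$

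**Assumption 2** (*Noise*) For some $\omega\in\mathcal C_1$ and all $f\in\mathcal F$,
$$P(\ell_f-\ell_{f^*})^2\le d^2(f,f^*)\le\omega^2\Big(\sqrt{R(f)-R(f^*)}\Big).$$

We use three facts from the entropy method [6, Chaps. 4 and 6]. Put $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$ and $\tau(x)=x(e^x-1)$. Let $Z$ and $V$ be bounded functions of the sample, and let $Z_i'$ be the value of $Z$ when $U_i$ is replaced by an independent copy $U_i'$. For every real $\lambda\ne0$,
$$\operatorname{Ent}(e^{\lambda Z})\le\sum_{i=1}^n\mathbb E\big[e^{\lambda Z}\,\tau\big(-\lambda(Z-Z_i')_+\big)\big],\tag{3}$$
$$\mathbb E[Ve^{\lambda Z}]\le\operatorname{Ent}(e^{\lambda Z})+\mathbb Ee^{\lambda Z}\,\log\mathbb Ee^{V},\tag{4}$$
$$\frac{d}{d\lambda}\Big(\frac1\lambda\log\mathbb Ee^{\lambda Z}\Big)=\frac{\operatorname{Ent}(e^{\lambda Z})}{\lambda^2\,\mathbb Ee^{\lambda Z}}.\tag{5}$$

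## 3 Bounded contrasts

### 3.1 A generic bound on the Laplace transform

The following proposition bounds the Laplace transform of a penalized supremum by the expectation of another one. Its tensorization follows Maurey's infimum-convolution argument [17], which Samson [19] developed for suprema of sums. The one-variable step uses the device, found in Bousquet's work [8], of adding a term with non-negative expectation to make a function monotone.

**Proposition 1** *Let $I$ be a compact interval and $\lambda\ne0$. Let $\zeta:I\to\mathbb R$ be non-decreasing and $\Phi:I\to\mathbb R$ be continuously differentiable, with*
$$e^{\lambda x}-1+\zeta(x)\le\lambda\Phi(x)\quad\text{on }I.$$
*Assume that $\Phi'\ge1$ if $\lambda>0$, and that $0\le\Phi'\le1$ if $\lambda<0$. Let $(g_t)$ be a countable family of $I$-valued measurable functions with $P\zeta(g_t)\ge0$, and let $(c_t)$ be a bounded family of numbers. Then*
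$$\log\mathbb E\exp\Big(\lambda\sup_t\Big\{\sum_{i=1}^ng_t(U_i)+c_t\Big\}\Big)\le\lambda\,\mathbb E\sup_t\Big\{\sum_{i=1}^n\Phi(g_t(U_i))+c_t\Big\}.$$

*Proof* By bounded convergence we may take the family finite. Let first $n=1$. Subtracting a constant, assume $\max_tc_t=c_{t_0}=0$, and put $F=\max_t(g_t+c_t)$. Then $g_{t_0}\le F\le\max_tg_t$, so $F$ is $I$-valued and $P\zeta(F)\ge0$. Hence
$$\log Pe^{\lambda F}\le P(e^{\lambda F}-1)\le\lambda P\Phi(F).$$
If $\lambda>0$, fix a point and an index $t$ that achieves $F$ there. As $g_t=F-c_t\ge F$ and $\Phi'\ge1$, we get $\Phi(F)\le\Phi(g_t)+c_t$. If $\lambda<0$, then for every $t$,
$$\Phi(g_t)\le\Phi(F)+(g_t-F)_+\le\Phi(F)-c_t.$$
In both cases $\lambda\Phi(F)\le\lambda\max_t\{\Phi(g_t)+c_t\}$, which settles $n=1$.

For $n>1$, let $\mathbb E'$ integrate $U_n$ and $\mathbb E''$ the other variables, and put
$$G=\max_t\Big\{\sum_{i<n}g_t(U_i)+\Phi(g_t(U_n))+c_t\Big\}.$$
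By the case $n=1$, applied conditionally, the left-hand side of the claim is at most $\log\mathbb E''\exp(\lambda\mathbb E'G)$. By Hölder's inequality this is at most $\mathbb E'\log\mathbb E''e^{\lambda G}$. The induction hypothesis, with $c_t+\Phi(g_t(U_n))$ in place of $c_t$, concludes. □

For a bounded loss class, define
$$\Gamma_n(h)=P_n(h-Ph)^2+2(P_n-P)h,\qquad m(\lambda)=n\,\mathbb E\sup_{h\in\mathcal H}\{P_nh+\lambda\Gamma_n(h)\}.$$

**Theorem 1** *Assume $|h|\le1$ for all $h\in\mathcal H$. Then $m$ is non-decreasing on $\mathbb R_+$, and*
$$\log\mathbb Ee^{\lambda Z}\le\lambda\,m(\lambda)\qquad\text{for }|\lambda|\le1/6.\tag{6}$$
*Consequently, for every $\theta\in(0,1/6]$,*
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\,\frac{m(\theta)}{\theta}\qquad\text{for all }\lambda\in(-\infty,\theta].\tag{7}$$
*For $\lambda\le0$ the left-hand side of (7) is also at most $3\lambda^2v$, where $v=n\,\mathbb E\,\Gamma_n(\widehat h)$.*

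*Remark 1* No complexity or noise assumption is made. The quantity $v$ involves only the empirical risk minimizer, like the variance bounds in [7, Proposition 1]. Here it controls the whole left tail.

*Proof* Apply Proposition 1 to $g_h=h-Ph$ and $c_h=nPh$, with $I=[-1,2]$,
$$\zeta(x)=2\lambda^2x,\qquad\Phi(x)=x+\lambda(x^2+2x).$$
Its conditions hold because $e^y-1\le y+y^2$ for $y\le1$ and $\Phi'(x)=1+2\lambda(1+x)$. This gives (6).

The function $m$ is convex, $m(0)=\mathbb EZ$, and $m(\lambda)\ge\mathbb EZ+\lambda v$. Also $v\ge2\mathbb EZ\ge0$, because $P\widehat h\le0$. So $m$ is non-decreasing on $\mathbb R_+$ and $v\le m(\theta)/\theta$.

For $0\le\lambda\le\theta$, convexity gives $m(\lambda)-m(0)\le\lambda m(\theta)/\theta$, hence (7). For $-1/6\le\lambda\le0$, inequality (6) bounds the left-hand side of (7) by $\lambda^2v$. For $\lambda<-1/6$, since $Z\ge0$, it is at most $|\lambda|\mathbb EZ\le6\lambda^2\mathbb EZ$, and $6\,\mathbb EZ\le\min(3v,m(\theta)/\theta)$. □

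### 3.2 Learning rates and optimal moment bounds

For $q\ge2$, let $r_*$ and $s_q$ be the positive solutions of
$$\sqrt n\,r^2=\psi(\omega(r))\qquad\text{and}\qquad\sqrt n\,s^2=\sqrt q\;\omega(s).$$

**Theorem 2** *Consider a learning task with losses in $[0,1]$ that satisfies Assumptions 1 and 2. For all $q\ge2$,*
$$\|(Z-\mathbb EZ)_-\|_q\le\kappa\sqrt{nq}\;\omega(r_*\vee\beta),\qquad\|(Z-\mathbb EZ)_+\|_q\le\kappa\sqrt{nq}\;\omega(r_*\vee\beta\vee s_q).$$

*Remark 2* This implies (2). Put $x=\omega(r_*)/(\sqrt n\,r_*)$. If $s_q>r_*$, then $s_q=\sqrt{q/n}\;\omega(s_q)/s_q\le\sqrt q\,x$, so $\omega(s_q)\le\sqrt q\,\omega(x)$.

When $\omega$ is linear, the gain concerns the left tail only. Under Tsybakov-type conditions it concerns both tails. Take $\psi(r)=\sqrt D\,r$, $\omega(r)=r^\alpha$ with $0<\alpha<1$, and $\beta=0$. Inequality (2) gives sub-Gaussian moments for $q\le D^\alpha$, whereas Theorem 2 gives them for $q\le D$. At $q=D$ the two bounds differ by a factor $D^{(1-\alpha)/2}$.

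*Proof* We claim that for every $r\ge r_*\vee\beta$,
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\kappa\,n\,\omega^2(r)\lambda^2\qquad\text{for all }\lambda\le\frac{r^2}{18\,\omega^2(r)}.\tag{8}$$
Put $w=\omega(r)$. If $w\ge1$, this follows from the bounded differences inequality, which gives the bound $n\lambda^2/2$ for all $\lambda$. If $w<1$, then $r<1$ and $r\le w\le\psi(w)\le\sqrt n\,r^2$.

Let $r\le s\le1$, and let $h=\ell_{\bar f}-\ell_f$ satisfy $L(h)\le s^2$. By Assumption 2 and the triangle inequality through $f^*$, both $d(f,\bar f)$ and $(Ph^2)^{1/2}$ are at most
$$\omega(\sqrt2\,s)+\omega(s)\le3\omega(s)\le3sw/r.$$
Moreover,
$$\psi(3\omega(s))\le3(s/r)\psi(w)\le3\sqrt n\,sr\le\sqrt n\,(3\omega(s))^2.$$
So Assumption 1 applies and gives $\mathbb E\sup_{L(h)\le s^2}|(P_n-P)h|\le3sr$. These bounds extend to $s>1$, because $L\le1$.

Lemma 4 in the appendix now gives $m(\theta)\le\kappa nr^2$ for $\theta=r^2/(18w^2)$, and (8) follows from (7).

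To conclude, use $y_+^q\le(q/t)^qe^{ty}$ with $t=\sqrt{q/n}\,/(18\,\omega(r))$. For the left tail, take $r=r_*\vee\beta$ and $\lambda=-t$. For the right tail, take $r=r_*\vee\beta\vee s_q$ and $\lambda=t$, which is allowed because $\sqrt q\,\omega(r)\le\sqrt n\,r^2$. □

### 3.3 A matching lower bound

The bound $\kappa\sqrt{nq}$ always holds, so only the case $\omega(r_*\vee\beta\vee s_q)<1$ is of interest.

**Proposition 2** *Let $\psi,\omega\in\mathcal C_1$, $n\ge1$, $q\ge2$ and $\beta\ge0$ be such that $w=\omega(r_*\vee\beta\vee s_q)<1$. There is a learning task with losses in $[0,1]$ and bias at most $\beta^2$ that satisfies Assumptions 1 and 2 and for which*
$$\|Z-\mathbb EZ\|_q\ge\sqrt{nq}\;w/\kappa.$$

*Proof* Put $r=r_*\vee\beta\vee s_q$, $N=nr^4/w^2$ and $D=\lfloor\psi^2(w)/w^2\rfloor$. As above, $r\le w\le\psi(w)\le\sqrt n\,r^2$. Thus $D\ge1$ and $D\vee q\le N\le n$. Put $\delta=1/36$, $\sigma=\delta w/2$ and $a=\delta^2r^2$.

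Let $X$ be uniform on $\{1,\dots,D\}$, and let $Y=(\varepsilon,\varepsilon')$ be a pair of independent symmetric signs, independent of $X$. Predictors take values in $\{0\}\cup\{-1,1\}^2\subset\mathbb R^2$, and
$$\ell_f(x,y)=\tfrac12+a\,\mathbb 1_{f(x)\ne0}-\sigma\langle f(x),y\rangle.$$
Then $f^*=0$. A predictor that vanishes nowhere satisfies $R(f)-R(f^*)=a$ and
$$P(\ell_f-\ell_{f^*})^2=a^2+2\sigma^2\le\delta^2w^2\le\omega^2(\sqrt a).$$
So Assumption 2 holds in the two models below with $d(f,f')=\delta w\,\mathbb 1_{f\ne f'}$. Since $2\sigma\sqrt D\le\delta\psi(w)\le\psi(\delta w)$, Assumption 1 holds provided that
$$\sqrt k\;\mathbb E\sup_{\mathcal H}|(P_k-P)h|\le2\sigma\sqrt D\quad\text{for all }k.\tag{9}$$

Let $S=\sum_{i\le n}\varepsilon_i$ and $T=\sum_j|T_j|$, where $T_j=\sum_{i\le n}\varepsilon_i'\mathbb 1_{X_i=j}$. The variables $S$ and $T$ are independent, and
$$\mathbb P\{S\ge\sqrt{nq}/6\}\ge(3/32)^q,\qquad\mathbb P\{T\ge\sqrt{nD}/4\}\ge1/16.\tag{10}$$
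For the first bound, split $S$ into $\lfloor q\rfloor$ blocks of length at least $n/(2q)$. By the Paley–Zygmund inequality, each block sum is at least half the square root of its length with probability at least $3/32$. For the second, $\mathbb ET_j^2=n/D\ge1$ and $\mathbb ET_j^4\le4(n/D)^2$, so Hölder's inequality gives $\mathbb ET\ge\sqrt{nD}/2$. As $\mathbb ET^2\le nD$, the Paley–Zygmund inequality applies again.

Let $Z'$ be obtained from $Z$ by changing the signs of all the $\varepsilon_i$. It has the law of $Z$, so $\|Z-Z'\|_q\le2\|Z-\mathbb EZ\|_q$.

If $r=\beta$, let $\mathcal F$ consist of the constants $\bar f=(-1,1)$ and $(1,1)$. The bias is $a\le\beta^2$, and $\mathcal H=\{0,2\sigma\varepsilon\}$ satisfies (9). Since $|Z-Z'|=2\sigma|S|$, the result follows from (10).

Otherwise $r=r_*$ or $r=s_q$, so $D\vee q\ge N/2$. Let $\mathcal F$ consist of $0$ and all maps $x\mapsto(1,u(x))$ with $u(x)=\pm1$. There is no bias, and the left-hand side of (9) is at most $\sigma(1+\sqrt D)$. We have
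$$Z=\sigma\,(S+T-na/\sigma)_+,\qquad na/\sigma=2\delta\sqrt{nN}\le\tfrac1{12}\sqrt{n(D\vee q)}.$$
When both events in (10) occur, $T-na/\sigma\ge-S/2$. Hence $Z-Z'\ge\sigma S/2\ge\sigma\sqrt{nq}/12$ with probability at least $(3/32)^q/16$. □

## 4 Unbounded contrasts

From now on the functions in $\mathcal H$ take values in $[-\infty,\infty)$, with $Ph\in[-\infty,0]$. Boundedness and Assumption 2 are replaced by a structural condition.

**Assumption 3** (*Convexity*) For all $h,h'\in\mathcal H$ and $s\in[0,1]$, some $h''\in\mathcal H$ satisfies $e^{h''}\ge(1-s)e^h+se^{h'}$.

This holds for the logarithmic loss on any convex set of densities. It holds more generally when $\mathcal F$ is convex and $f\mapsto e^{-\ell_f(u)}$ is concave. An $\eta$-exp-concave contrast is covered after multiplication by $\eta$.

It is classical that Assumption 3 forces $Pe^h\le1$ for all $h\in\mathcal H$ [18,25]. Indeed $s^{-1}P\log(1+s(e^h-1))\le0$, and monotone convergence applies as $s\downarrow0$. Put
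$$H(h)=1-Pe^{h/2}\in[0,1],\qquad[h]=(h\wedge2)\vee(-2).$$
In a well-specified density model, $H$ is the squared Hellinger distance to the true density. We have $P(e^{h/2}-1)^2\le2H(h)$, and pointwise
$$[h]\le2(e^{h/2}-1),\qquad|[h]|\le\frac{2}{1-e^{-1}}\,|e^{h/2}-1|.$$
Therefore
$$P[h]\le-2H(h),\qquad P[h]^2\le21H(h).\tag{11}$$

**Assumption 4** (*Complexity of the clipped losses*) For some $\psi\in\mathcal C_1$, and all $k\ge n$ and $r>0$ with $\psi(r)\le\sqrt k\,r^2$,
$$\sqrt k\;\mathbb E\sup_{h\in\mathcal H:\,H(h)\le r^2}\big|(P_k-P)[h]\big|\le\psi(r).$$

By (11), this holds with $5\psi$ whenever the clipped losses satisfy Assumption 1 with $\psi$ for the $L_2(P)$ distance. In this section $r_*$ is the positive solution of $\sqrt n\,r^2=\psi(r)$, and $D=nr_*^2$. Since $\psi(r)\ge r\wedge1$, we have $D\ge1$.

**Theorem 3** *Under Assumptions 3 and 4, $\mathbb EZ\le\kappa D$ and*
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\kappa D\lambda^2\qquad\text{for all }\lambda\in(-\infty,1/\kappa].$$
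*In particular, for all $q\ge2$,*
$$\|Z-\mathbb EZ\|_q\le\kappa\big(\sqrt{Dq}+q\big),\qquad\|(Z-\mathbb EZ)_-\|_q\le\kappa\sqrt{Dq}.$$

*Remark 3* The bias does not appear, and the scale parameter is universal. The first moment bound has the order of the moments of the chi-square limit in the multinomial model, so it cannot be improved in general.

*Remark 4* Assumption 3 cannot be weakened to $Pe^h\le1$. Let $P$ be uniform on $[0,1]$. Let the model consist of the uniform density and of all densities that vanish on $[0,1/n]$ and are constant on each of $N$ equal subintervals of $(1/n,1]$. Assumption 4 holds with $D=21(N+1)$, as in Proposition 3(i) below. As $n\to\infty$, $2Z$ converges in law to $B(\chi^2_{N-1}+2)$, where $B$ is an independent Bernoulli variable with mean $1/e$. The variance of this limit is of order $D^2$.

The proof uses three lemmas, the first two under the assumptions of the theorem. The first involves only the clipped losses.

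**Lemma 1** *Let $W=n\sup_h\{(P_n-P)[h]-H(h)\}$. Then $\mathbb EW\le\kappa D$, and $\log\mathbb Ee^{tW}\le\kappa Dt$ for $0\le t\le1/72$. Moreover, for every integer $k\ge1$,*
$$\mathbb E\sup_{h\in\mathcal H}\big\{\#\{i\le kn:h(U_i)>2\}-6kn\,H(h)\big\}\le\kappa D\sqrt k.\tag{12}$$

*Proof* Put $g_h=([h]-P[h]-H(h))/4$. By (11),
$$|g_h|\le1,\qquad L(g_h)=H(h)/4,\qquad Pg_h^2\le\tfrac{11}8H(h),$$
and $g_h\ge1/2$ wherever $h>2$.

Let $r=r_*k^{-1/4}$. Then $\sqrt{kn}\,r\ge1$ and $\psi(r)\le\psi(r_*)=\sqrt{kn}\,r^2$. For $s\ge r$ we get $\psi(2s)\le2\sqrt{kn}\,sr\le\sqrt{kn}\,(2s)^2$, so Assumption 4 gives
$$\mathbb E\sup_{L(g_h)\le s^2}|(P_{kn}-P)g_h|\le sr/2.$$
Thus Lemma 4 applies to the class $\{g_h\}$, with sample size $kn$ and $w=r$. The count in (12) is at most
$$4knP_{kn}g_h^2\le4kn\big(|(P_{kn}-P)g_h^2|-L(g_h)/4\big)+6kn\,H(h).$$
Since $knr^2=D\sqrt k$, inequality (12) follows.

For $k=1$, Lemma 4 also gives $m(1/18)\le\kappa D$ for the class $\{g_h\}$. As $W=4n\sup_hP_ng_h$, the claims about $W$ follow from Theorem 1. □

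The second lemma recovers the large positive values that were clipped. This is where Assumption 4 is used at sample sizes larger than $n$.

**Lemma 2** *Let*
$$W'=\sup_{h\in\mathcal H}\Big\{\sum_{i=1}^ne^{h(U_i)/8}\,\mathbb 1_{h(U_i)>2}-30\,nH(h)\Big\}.$$
*Then $\mathbb EW'\le\kappa D$.*

*Proof* For an integer $k\ge1$, let
$$N_k=\sup_{h\in\mathcal H}\Big\{\#\{i\le n:h(U_i)>2+2\log k\}-\frac{6n}kH(h)\Big\}.$$
Split $U_1,\dots,U_{kn}$ into $k$ blocks of length $n$, and let $N_k^{(j)}$ be the copy of $N_k$ computed on block $j$.

Let $h_1,\dots,h_k\in\mathcal H$. Since $0\in\mathcal H$, repeated use of Assumption 3 yields $h\in\mathcal H$ with
$$e^h\ge1-\frac1k+\frac1{k^2}\sum_{j=1}^ke^{h_j}.$$
We have $h>2$ wherever some $h_j$ exceeds $2+2\log k$. By concavity of the square root, $H(h)\le k^{-2}\sum_jH(h_j)$. Hence
$$\sum_{j=1}^k\Big(\#\{i\text{ in block }j:h_j(U_i)>2+2\log k\}-\frac{6n}kH(h_j)\Big)\le\#\{i\le kn:h(U_i)>2\}-6kn\,H(h).$$
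Taking suprema shows that $\sum_jN_k^{(j)}$ is at most the supremum in (12). Therefore
$$\mathbb EN_k\le\kappa D/\sqrt k.$$

Finally,
$$e^{y/8}\,\mathbb 1_{y>2}\le2\sum_{j\ge0}2^{j/4}\,\mathbb 1_{y>2+2j\log2},\qquad12\sum_{j\ge0}2^{-3j/4}\le30.$$
So $W'\le2\sum_j2^{j/4}N_{2^j}$, and $\mathbb EW'\le\kappa D\sum_j2^{-j/4}$. □

The third lemma is an entropy inequality in which the population term involves only a clipped loss.

**Lemma 3** *Let $\mathcal H$ be a loss class that satisfies Assumption 3 and is bounded above by a constant $M$. Then $\sum_ie^{-\widehat h(U_i)}\le n$. Moreover, for every real $\lambda$,*
$$\operatorname{Ent}(e^{\lambda Z})\le\mathbb E[V_\lambda e^{\lambda Z}],\qquad V_\lambda=\sum_{i=1}^n\tau\big(-3\lambda\widehat h(U_i)\big)+nP\,\tau\big(-3\lambda(\widehat h_-\wedge1)\big).$$

*Proof* The values $\widehat h(U_j)$ are finite, since $Z\ge0$. For $h\in\mathcal H$ and $0<s<1$, Assumption 3 and the maximality of $\widehat h$ give
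$$\sum_j\log\big(1-s+se^{(h-\widehat h)(U_j)}\big)\le0.$$
Dividing by $s$ and letting $s\to0$, we obtain the first-order condition familiar from mixture models [14]:
$$\sum_{j=1}^ne^{(h-\widehat h)(U_j)}\le n.\tag{13}$$
The choice $h=0$ gives the first claim. As $x\le e^x-1$, condition (13) also implies, for every $i$ and $h$,
$$\sum_{j\ne i}(h-\widehat h)(U_j)\le n-(n-1)=1.\tag{14}$$

Fix $i$. Let $\widehat h'$ be the maximizer for the sample in which $U_i'$ replaces $U_i$, and put $u=(Z-Z_i')_+$. By maximality of $\widehat h'$,
$$Z-Z_i'\le\widehat h(U_i)-\widehat h(U_i').$$
By (14) for the modified sample, with $h=\widehat h$,
$$Z-Z_i'\le\widehat h(U_i)+1-\widehat h'(U_i').$$
Together these give $u\le A+B+C$, where
$$A=\widehat h(U_i)_+,\qquad B=\widehat h(U_i')_-\wedge1,\qquad C=\widehat h'(U_i')_-.$$

The functions $x\mapsto\tau(\pm\lambda x)$ are non-negative and non-decreasing on $\mathbb R_+$, and $e^{\lambda Z}\tau(-\lambda u)=e^{\lambda Z_i'}\tau(\lambda u)$. Considering which of $A,B,C$ is largest, we get
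$$e^{\lambda Z}\tau(-\lambda u)\le e^{\lambda Z}\big(\tau(-3\lambda A)+\tau(-3\lambda B)\big)+e^{\lambda Z_i'}\tau(3\lambda C).$$
Exchanging $U_i$ and $U_i'$, the last term has the same expectation as $e^{\lambda Z}\tau(3\lambda\widehat h(U_i)_-)$. Now use $\tau(-3\lambda y_+)+\tau(3\lambda y_-)=\tau(-3\lambda y)$, integrate $U_i'$ in the term containing $B$, and apply (3). □

*Remark 5* If $\widehat h$ is only an $\varepsilon$-maximizer, with $\varepsilon<1$, its values at the sample points still lie in $[-nM-1,M]$. The choice $s=\sqrt\varepsilon$ then gives (13) up to an error that tends to zero with $\varepsilon$, uniformly in the sample and in $h$. The bounds below are therefore unaffected.

*Proof (Theorem 3)* For $M>2$, the class $\{h\wedge M:h\in\mathcal H\}$ satisfies Assumption 3. Let $Z_M$ be its empirical excess risk, so that $Z_M\uparrow Z$ as $M\to\infty$. Choose $\widehat h\in\mathcal H$ such that $\widehat h\wedge M$ achieves $Z_M$, and put $y_i=\widehat h(U_i)\wedge M$.

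*Step 1: the maximizer.* By Lemma 3 and the inequality $1-e^{-y}\le[y]$, we have $\sum_i[y_i]\ge0$. By (11), $\sum_i[y_i]+nH(\widehat h)\le W$. Hence
$$nH(\widehat h)\le W,\qquad Z_M\le W+\sum_iy_i\mathbb 1_{y_i>2},\qquad\sum_ie^{y_i/8}\mathbb 1_{y_i>2}\le W'+30W.\tag{15}$$
The first inequality is a form of van de Geer's reduction of convex models to bounded classes [22].

By Lemmas 1 and 2, $\mathbb EZ_M\le\kappa D$, so $\mathbb EZ\le\kappa D$. Next, $(y-M)_+\le(\kappa/M)\,e^{y/8}\mathbb 1_{y>2}$. Applying (15) at a level $M'>M$ gives $Z_{M'}-Z_M\le\kappa(W'+30W)/M$. Letting $M'\to\infty$,
$$\mathbb EZ-\mathbb EZ_M\le\kappa D/M.\tag{16}$$

*Step 2: a bound on $V_\lambda$.* Let $|\lambda|\le1/6$ and $\lambda\ge-1/M$. Let $V_\lambda$ be the variable of Lemma 3 for the truncated class, and put
$$\rho(y)=\min(\lambda^2y^2,|\lambda|y)\,\mathbb 1_{y>2}.$$
For $y\le2$, the inequality $\tau(x)\le x^2e^{|x|}$ gives
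$$\tau(-3\lambda y)\le9\lambda^2y^2e^{|y|/2}\le\kappa\lambda^2(e^{-y}-1+y).$$
By Lemma 3, $\sum_i(e^{-y_i}-1+y_i)\le Z_M$, and all the terms of this sum are non-negative. So the indices with $y_i\le2$ contribute at most $\kappa\lambda^2Z_M$ to $V_\lambda$.

For $2<y\le M$ we have $\tau(-3\lambda y)\le\kappa\rho(y)$. If $\lambda>0$, this is because $\tau(-x)\le\min(x^2,x)$ for $x\ge0$. If $\lambda<0$, it is because $|\lambda|y\le1$.

The population term of $V_\lambda$ is at most $\kappa\lambda^2nP[\widehat h]^2\le\kappa\lambda^2nH(\widehat h)$. Using (15), and $\lambda^2y\le\rho(y)$ for $y>2$, we conclude that
$$V_\lambda\le\kappa_1\Big(\lambda^2W+\sum_i\rho(y_i)\Big).\tag{17}$$

*Step 3: an exponential moment of $V_\lambda$.* If also $4\kappa_1|\lambda|\le1/16$, then
$$e^{4\kappa_1\rho(y)}-1\le4\kappa_1\lambda^2y^2e^{y/16}\,\mathbb 1_{y>2}\le\kappa_2\lambda^2e^{y/8}\,\mathbb 1_{y>2}.$$
Let
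$$T=\sup_{h\in\mathcal H}\Big\{\sum_i4\kappa_1\rho\big(h(U_i)\wedge M\big)-30\kappa_2\lambda^2nH(h)\Big\}.$$
The summands are bounded and non-negative. So Proposition 1 applies with parameter $1$, $\zeta=0$ and $\Phi(x)=e^x-1$. It yields
$$\log\mathbb Ee^T\le\kappa_2\lambda^2\,\mathbb EW'\le\kappa D\lambda^2.$$
By (15) and (17), $4V_\lambda\le T+(4\kappa_1+30\kappa_2)\lambda^2W$. The Cauchy–Schwarz inequality and Lemma 1 then provide a universal $c\in(0,1/6]$ such that
$$\log\mathbb Ee^{2V_\lambda}\le\kappa D\lambda^2\qquad\text{for }-\min(c,1/M)\le\lambda\le c.$$

*Step 4: conclusion.* Lemma 3 and (4), applied with $V=2V_\lambda$, give
$$\operatorname{Ent}(e^{\lambda Z_M})\le\mathbb Ee^{\lambda Z_M}\,\log\mathbb Ee^{2V_\lambda}.$$
Integrating (5), we obtain
$$\log\mathbb Ee^{\lambda(Z_M-\mathbb EZ_M)}\le\kappa D\lambda^2\qquad\text{for }-\min(c,1/M)\le\lambda\le c.$$
For $0\le\lambda\le c$, let $M\to\infty$. For $-c\le\lambda<0$, choose $M=1/|\lambda|$. Since $Z\ge Z_M$, inequality (16) gives
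$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\kappa D\lambda^2+|\lambda|(\mathbb EZ-\mathbb EZ_M)\le\kappa D\lambda^2.$$
For $\lambda<-c$, the left-hand side is at most $|\lambda|\mathbb EZ\le\kappa D\lambda^2$.

The moment bounds follow from $y_+^q\le(q/t)^qe^{ty}$, with $t=\min(c,\sqrt{q/D})$ for the right tail and $t=\sqrt{q/D}$ for the left tail. □

## 5 Application: likelihood ratios in convex models

Let $\mathcal P$ be a convex set of densities. Let $\bar p\in\mathcal P$ be positive $P$-almost surely and satisfy $P\log(p/\bar p)\le0$ for all $p\in\mathcal P$. The model is *well specified* if $\bar p$ is the density of $P$. The class $\mathcal H=\{\log(p/\bar p):p\in\mathcal P\}$ satisfies Assumption 3, and $Z$ is Wilks's statistic.

Let $\mathcal E(u)$ be the logarithm either of the $L_2(P)$ bracketing number of $\{[h]:h\in\mathcal H\}$ at radius $u$, or of the supremum of its $L_2(Q)$ covering numbers over finitely supported probabilities $Q$. Put $J(r)=\int_0^r\sqrt{1+\mathcal E(u)}\,du$.

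**Proposition 3** *Whether or not the model is well specified, the conclusions of Theorem 3 hold*

*(i) with $D=N$, if $\mathcal U$ has $N$ elements;*

*(ii) with $D=nr^2$, for any $r>0$ such that $J(r)\le\sqrt n\,r^2$;*

*(iii) with $D=N\log(en/N)$, if $\mathcal P$ lies in a linear space of functions of dimension $N\le n$.*

*Remark 6* For the full simplex, (i) is Agrawal's theorem [2], without its explicit constants. Here it extends to every convex submodel. Case (iii) covers mixtures of $N$ arbitrary densities.

In a well-specified model, $[h]$ is a non-decreasing Lipschitz function of $\sqrt{p/\bar p}$. So (ii) also holds with the Hellinger bracketing entropy of $\mathcal P$ in place of $\mathcal E$. The entropy integral that classically bounds the size of $Z$ by $nr^2$ [22,27] thus bounds its standard deviation by $\kappa\sqrt{nr^2}$.

*Remark 7* Let $\mathcal P$ be the set of all Gaussian location mixtures on $\mathbb R^N$, and let $P$ be such a mixture, with mixing law carried by a compact set $\Theta$. Ghosh et al. [11, Theorem 2.6] proved that $\mathbb EZ^2=o(n)$. They also showed [11, Theorem 2.5] that the logarithms of the mixtures giving mass at least $1/2$ to $\Theta$ have $L_2(P)$ bracketing entropy $O(\log^{N+1}(1/u))$. Now $[h]$ is a non-decreasing Lipschitz function of $\log((p+\bar p)/2)-\log\bar p$. So (ii) applies and gives $\mathbb EZ+\operatorname{Var}Z=O(\log^{N+1}n)$.

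*Proof* (i) By the Cauchy–Schwarz inequality,
$$|(P_k-P)g|^2\le Pg^2\sum_{u:P\{u\}>0}\frac{(P_k\{u\}-P\{u\})^2}{P\{u\}},$$
and the sum has expectation at most $N/k$. By (11), Assumption 4 holds with $\psi(s)=\sqrt{21N}\,s$.

(ii) Consider the clipped losses whose $L_2(P)$ norm is at most $\delta$. The local maximal inequalities [23, Lemma 3.4.2] and [24, Theorem 2.1] state that over this class
$$\sqrt k\;\mathbb E\sup|(P_k-P)[h]|\le\kappa J(\delta)\Big(1+\frac{J(\delta)}{\delta^2\sqrt k}\Big).$$
The function $J$ belongs to $\mathcal C_1$. Taking $\delta=5s$ and using (11), we see that Assumption 4 holds with $\psi=\kappa J$. The corresponding fixed point is at most $\kappa r$.

(iii) The functions $[h]$ are obtained by applying a fixed monotone map to elements of a linear space of dimension at most $N$. They form a VC-subgraph class of index at most $N+2$, so the uniform entropy satisfies $\mathcal E(u)\le\kappa N\log(e/u)$ for $u\le1$ [23, Sect. 2.6]. Now apply (ii). □

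These bounds still involve an upper estimate $D$ of the mean. When the log-likelihood ratios are bounded, the mean itself can be used, however rich the model is.

**Theorem 4** *Assume that the model is convex and well specified, and that $e^{-b}\bar p\le p\le e^b\bar p$ for all $p\in\mathcal P$. Let $K=e^{6b}$. Then*
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{K\lambda^2\,\mathbb EZ}{1-K\lambda_+}\qquad\text{for all }\lambda<1/K.$$
*In particular, $\operatorname{Var}Z\le2K\,\mathbb EZ$.*

*Remark 8* For fixed $b$, it follows that $Z/\mathbb EZ\to1$ in probability along any sequence of such models with $\mathbb EZ\to\infty$.

For no $b>0$ can $K$ be replaced by a number smaller than 1. Let $U=(\varepsilon,X)$, where $\varepsilon$ is a symmetric sign and $X$ is independent and uniform on $[0,1]$. Fix $A>0$ and a small $s_0>0$, and consider the densities
$$1+s\big(\varepsilon+An^{-1/2}u(X)\big)$$
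with respect to $P$, where $0\le s\le s_0$ and $u$ is continuous with $|u|\le1$ and $\int u=0$. They form a convex model that satisfies the hypothesis for large $n$.

One can take $u=1$ at all the sample points. A second-order expansion then shows that $Z$ converges in law to $(G+A)_+^2/2$, with $G$ standard normal. Moments converge as well, because $Z\le\kappa(n^{-1/2}\sum_i\varepsilon_i+A)^2$. The ratio of the limiting variance to the limiting mean tends to 2 as $A\to\infty$.

*Proof* Let $0<|\lambda|<1/K$ and $a=be^{2b}$. On $I=[-b,b]$ put
$$\zeta(x)=a\lambda^2(e^x-1),\qquad\Phi(x)=\frac{e^{\lambda x}-1}\lambda+a\lambda(e^x-1).$$
Since $Pe^h=1$, we have $P\zeta(h)=0$. If $\lambda>0$, then $\Phi'\ge1-\lambda b+\lambda be^b\ge1$. If $\lambda<0$, then
$$0\le e^{-b}-|\lambda|be^{3b}\le\Phi'\le e^{|\lambda|b}-|\lambda|be^b\le1.$$
So Proposition 1 gives $\log\mathbb Ee^{\lambda Z}\le\lambda\,\mathbb E\sup_hnP_n\Phi(h)$. With $c=(1+a)e^b/2$, Taylor's formula and a direct computation show that
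$$\lambda\Phi(x)\le\lambda x+\lambda^2(ax+cx^2)\ \text{ on }I,\qquad a+2ce^b\le(1+2b)e^{4b}\le K.\tag{18}$$

For $0<s<1$, the second derivative of $x\mapsto\log(1-s+se^x)$ is at least $s(1-s)e^{-b}$ on $I$. Since $\log(1-s+se^h)\in\mathcal H$, we obtain
$$nP_nh+\tfrac12(1-s)e^{-b}\,nP_nh^2\le Z/s\qquad\text{for all }h\in\mathcal H.\tag{19}$$

If $\lambda>0$, take $1-s=2ce^b\lambda$. By (18) and (19),
$$\sup_hnP_n\Phi(h)\le(1+a\lambda)\sup_hnP_n(h+c\lambda h^2)\le\frac{1+a\lambda}{1-2ce^b\lambda}\,Z\le\frac Z{1-K\lambda},$$
which gives the claim.

If $\lambda<0$, take $h=\widehat h$ in (19) and let $s\to1$. This gives $nP_n\widehat h^2\le2e^bZ$. By (18),
$$\lambda\sup_hnP_n\Phi(h)\le\lambda\,nP_n\Phi(\widehat h)\le\lambda Z+K\lambda^2Z,$$
which again gives the claim.

For $\lambda\le-1/K$, use $Z\ge0$ and $|\lambda|\le K\lambda^2$. The variance bound follows by letting $\lambda\to0$. □

## Appendix: Tools from empirical process theory

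We use two standard facts. Let $\mathcal G$ be a separable class of functions bounded by 1, and let $S=\sup_{\mathcal G}|(P_n-P)g|$. The Hoffmann-Jørgensen inequality [13, Theorem 6.20] gives
$$\|S\|_4\le\kappa\,(\mathbb ES+1/n).\tag{20}$$
Symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\mathcal G}|(P_n-P)g^2|\le\kappa\Big(\mathbb ES+n^{-1/2}\sup_{\mathcal G}|Pg|\Big).\tag{21}$$
The next lemma is a version of the usual peeling argument (see, for example, [16]).

**Lemma 4** *Let $\mathcal H$ be a class of functions bounded by 1 that contains $0$ and on which $L(h)=-Ph\ge0$. Let $0<r\le w\le\sqrt n\,r^2$, and assume that for all $s\ge r$,*
$$\mathbb E\sup_{L(h)\le s^2}|(P_n-P)h|\le3sr,\qquad\sup_{L(h)\le s^2}Ph^2\le9s^2w^2/r^2.$$
*Put $\Delta(h)=|(P_n-P)h|+|(P_n-P)h^2|$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\{\Delta(h)-L(h)/4\}\le\kappa r^2,\qquad m\Big(\frac{r^2}{18w^2}\Big)\le\kappa nr^2.$$

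*Proof* Note that $r\ge n^{-1/2}$. For $s\ge r$, let $Y(s)=\sup_{L(h)\le s^2}\Delta(h)$. On this set, $|Ph|\le\min(1,s^2)\le s$. By (20) and (21),
$$\|Y(s)\|_4\le\kappa\big(sr+s/\sqrt n+1/n\big)\le\kappa sr.$$
With $t_j=2^jr$,
$$\sup_h\{\Delta(h)-L(h)/4\}\le Y(r)+\sum_{j\ge1}\big(Y(t_j)-t_j^2/16\big)_+.$$
Since $(y-t)_+\le y^4/t^3$, the $j$th term has expectation at most $\kappa r^4/t_j^2=\kappa4^{-j}r^2$. This proves the first bound.

For the second, write $L=L(h)\le1$ and $\theta=r^2/(18w^2)\le1/18$. Then
$$\Gamma_n(h)=P_nh^2+2(1+L)(P_n-P)h-L^2\le Ph^2+4\Delta(h).$$
The hypothesis with $s^2=r^2\vee L$ gives $\theta Ph^2\le(r^2+L)/2$. Therefore
$$P_nh+\theta\,\Gamma_n(h)\le r^2/2+2\big(\Delta(h)-L/4\big),$$
and the second bound follows from the first. □

## References

1. Adamczak, R.: A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. Electron. J. Probab. **13**, 1000–1034 (2008)
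2. Agrawal, R.: Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800 (2022)
3. Arlot, S.: Minimal penalties and the slope heuristics: a survey. J. Soc. Fr. Stat. **160**(3), 1–106 (2019)
4. Arlot, S., Massart, P.: Data-driven calibration of penalties for least-squares regression. J. Mach. Learn. Res. **10**, 245–279 (2009)
5. Bhatt, A., Pensia, A.: Sharp concentration inequalities for the centered relative entropy. arXiv:2109.09028 (2021)
6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford (2013)
7. Boucheron, S., Massart, P.: A high-dimensional Wilks phenomenon. Probab. Theory Relat. Fields **150**, 405–433 (2011)
8. Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris **334**, 495–500 (2002)
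9. Chardon, H., Pathak, R., Zhivotovskiy, N.: Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507 (2026)
10. Fan, J., Zhang, C., Zhang, J.: Generalized likelihood ratio statistics and Wilks phenomenon. Ann. Stat. **29**, 153–193 (2001)
11. Ghosh, S., Guntuboyina, A., Mukherjee, S., Tran, H.-S.: Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196 (2026)
12. Kanade, V., Rebeschini, P., Vaškevičius, T.: Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461 (2022)
13. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
14. Lindsay, B.: The geometry of mixture likelihoods: a general theory. Ann. Stat. **11**, 86–94 (1983)
15. Mardia, J., Jiao, J., Tánczos, E., Nowak, R., Weissman, T.: Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types. Inf. Inference **9**, 813–850 (2020)
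16. Massart, P., Nédélec, É.: Risk bounds for statistical learning. Ann. Stat. **34**, 2326–2366 (2006)
17. Maurey, B.: Some deviation inequalities. Geom. Funct. Anal. **1**, 188–197 (1991)
18. Patilea, V.: Convex models, MLE and misspecification. Ann. Stat. **29**, 94–123 (2001)
19. Samson, P.-M.: Infimum-convolution description of concentration properties of product probability measures, with applications. Ann. Inst. H. Poincaré Probab. Stat. **43**, 321–338 (2007)
20. Saumard, A.: Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. Electron. J. Stat. **6**, 579–655 (2012)
21. Spokoiny, V.: Parametric estimation. Finite sample theory. Ann. Stat. **40**, 2877–2909 (2012)
22. van de Geer, S.: Empirical Processes in M-Estimation. Cambridge University Press, Cambridge (2000)
23. van der Vaart, A., Wellner, J.: Weak Convergence and Empirical Processes. Springer, New York (1996)
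24. van der Vaart, A., Wellner, J.: A local maximal inequality under uniform entropy. Electron. J. Stat. **5**, 192–203 (2011)
25. van Erven, T., Grünwald, P., Mehta, N., Reid, M., Williamson, R.: Fast rates in statistical and online learning. J. Mach. Learn. Res. **16**, 1793–1861 (2015)
26. Wilks, S.: The large-sample distribution of the likelihood ratio for testing composite hypotheses. Ann. Math. Stat. **9**, 60–62 (1938)
27. Wong, W.H., Shen, X.: Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Stat. **23**, 339–362 (1995)
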